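# Near-Global Optimality of Minimum Error Learning for High-Dimensional Class Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Error Learning Subspace method (MELS) of Watanabe and Katagiri trains one subspace per class by stochastic gradient descent, with only a local guarantee of optimality. We prove global guarantees for subspaces of large dimension and codimension. Let each of $K$ classes have a $p$-dimensional subspace of $\mathbb R^d$, put $m=p(d-p)/d$, and let the unit-norm patterns have any distribution. For an exponential or logistic loss of fixed slope, every local minimum is within a factor $1+O(m^{-1/2})$ of the global minimum. If some such subspaces separate the classes with margin $\gamma$, every local minimum of a suitably tuned exponential loss has error probability at most $(K-1)\exp(-m\gamma^2/27)$. From a random start, with step sizes proportional to $1/t$, MELS converges almost surely to a point with these guarantees. Kohonen's Learning Subspace Method, with a common random start and a small learning coefficient, obeys a perceptron-type mistake bound with the same order of exponent. This order is optimal. For two classes, $d=4p$ and $1\le p\gamma^2\le\log p$, no polynomial-time learner can guarantee $p$-dimensional subspaces with error $\exp(-Cp\gamma^2)$, for an absolute constant $C$, unless NP = RP.

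## 1 Introduction

The Subspace Method assigns a pattern to the class whose subspace receives its largest projection. Kohonen's Learning Subspace Method (LSM) rotates the subspaces in response to recognition errors [1]. Watanabe and Katagiri [2] connected this procedure with minimum classification error training [3] and obtained the Minimum Error Learning Subspace method (MELS). Their goal was the minimum error probability, but their convergence statement is local. The set of subspaces is not convex, so a local minimum could a priori be a poor recognizer even when a perfect one exists.

The later results known to us do not settle this question. The error analyses in [4, 5] assume particular class distributions and do not treat discriminative training. Crammer and Globerson [6] obtain a convex problem by replacing projections with positive semidefinite matrices. Such matrices can be rounded to projections, but the rounding in [7] costs extra dimensions that grow with the number of constraints. Local minima of networks with quadratic activations are global when the width is large relative to the input dimension or the sample size [8]. Closest in technique is the theorem of Mei, Misiakiewicz, Montanari and Oliveira [9] that local optima of certain rank-constrained semidefinite programs are nearly optimal. We borrow their idea of averaging the second-order condition over random directions built from a competing solution.

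In this paper we bound the loss and the error of every local minimum of MELS. The competitor may use subspaces of the same dimension as the learner, and the bounds do not depend on the number of patterns. For classes separable with margin $\gamma$, the error is exponentially small once the common dimension and codimension of the subspaces are large compared with $\gamma^{-2}$. We then prove convergence theorems for MELS and LSM, and lower bounds showing that the error exponent has the best possible order.

## 2 Conventional Discriminative Subspace Methods

### 2.1 Recognition by Class Subspaces

A labeled pattern is a pair $(x,k)$ with $x\in\mathbb R^d$ and $k\in\{1,\dots,K\}$, where $K\ge2$. Rescaling $x$ does not affect the decision, so we take $\|x\|=1$. The distribution of $(x,k)$ is arbitrary. In particular, it may be uniform on a training set.

Class $s$ has an orthonormal $d\times p_s$ base matrix $U_s$, where $1\le p_s<d$. We write $P_s=U_sU_s^\top$ and $P_s^\perp=I-P_s$. Let $\mathcal G$ be the set of all tuples $P=(P_1,\dots,P_K)$. Its convex hull is

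$$\mathcal F=\{W=(W_1,\dots,W_K):\ 0\preceq W_s\preceq I,\ \operatorname{tr}W_s=p_s\}.\tag{1}$$

The recognizer $W\in\mathcal F$ chooses the class with the largest *discriminant function* $g_s(x;W)=x^\top W_sx$, with ties going to the smallest index. Its error probability is $\operatorname{err}(W)$.

A distribution or a set of patterns is *$\gamma$-separable* if some $W\in\mathcal F$ satisfies

$$g_k(x;W)-g_s(x;W)\ge\gamma>0\qquad(s\ne k)\tag{2}$$

for all its labeled patterns. This includes separation by subspaces with margin $\gamma$. Our bounds depend on the dimensions through

$$m=\min_s\frac{p_s(d-p_s)}d.\tag{3}$$

When all $p_s$ equal $p$, we have $\frac12\min(p,d-p)\le m\le\min(p,d-p)$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|$ is the operator norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

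### 2.2 A Brief Review of LSM and MELS

We use LSM in its error-correcting form, with a learning coefficient $\mu\in(0,1)$.

**The LSM method**

Given $(x,k)$, let $j$ maximize $g_s(x;P)$ over $s\ne k$. If $g_j\ge g_k$, make the *correction*

$$U_k\leftarrow(I+\mu xx^\top)U_k,\qquad U_j\leftarrow(I-\mu xx^\top)U_j,\tag{4}$$

and orthonormalize both matrices.

MELS requires a misclassification measure and a loss function. We take the standard logarithmic measure [10], up to an additive constant, with slope $\alpha>0$:

$$h(W)=h(x,k;W)=-g_k+\frac1\alpha\log\sum_{s\ne k}e^{\alpha g_s}.\tag{5}$$

It is convex in $W$, and $h\ge0$ whenever an error occurs. Its derivatives $\rho_s=\partial h/\partial g_s$ satisfy $\rho_k=-1$, $\rho_s>0$ for $s\ne k$, and $\sum_s|\rho_s|=2$.

We call a loss $\ell:\mathbb R\to\mathbb R$ *admissible* if it is real-analytic, $\ell'>0$ and $\ell''\le\alpha\ell'$. Examples are the exponential loss $e^{\alpha u}$ and the family

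$$\ell_\eta(u)=\frac{1-\eta}{1+e^{-\alpha u}}+\eta\log(1+e^{\alpha u})\qquad(0\le\eta\le1).\tag{6}$$

Here $\ell_0$ is the sigmoid, or smoothed 0-1 loss, and $\ell_1$ is the logistic loss. The *expected loss* is $L(W)=\mathbb E\,\ell(h(W))$.

**The MELS method**

At step $t$, draw an independent labeled pattern $(x,k)$, set

$$U_s\leftarrow U_s-2\varepsilon_t\,\ell'(h(P))\,\rho_s\,P_s^\perp xx^\top U_s\qquad(s=1,\dots,K),\tag{7}$$

and orthonormalize every matrix.

## 3 Global Guarantees for Minimum Error Learning

### 3.1 Local Minima of MELS

We call $P\in\mathcal G$ a *second-order point* if the gradient of $L$ on $\mathcal G$ vanishes at $P$ and its Hessian there is positive semidefinite. Every local minimum is such a point.

A small random rotation moves a projection matrix, on average, toward the inside of the convex hull. The rotation can be chosen so that this average motion points at a given competitor. If the competitor is far away, the rotation is spread over many directions, and each single pattern sees little fluctuation. To make every competitor far away, we shrink it toward the center of $\mathcal F$:

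$$W_s^\theta=(1-\theta)W_s+\theta\frac{p_s}dI.\tag{8}$$

When the $p_s$ are equal and $\theta<1$, the recognizers $W^\theta$ and $W$ make exactly the same decisions.

**Theorem 1** *Let the distribution be arbitrary, let $\ell$ be admissible, and let $P$ be a second-order point. Then, for every $W\in\mathcal F$ and $\theta\in(0,1]$,*

$$\mathbb E\left[\ell'(h(P))\left(h(P)-h(W^\theta)-\frac{\alpha}{\theta m}\right)\right]\le0.\tag{9}$$

*If $\ell$ is also convex, then*

$$L(P)\le\mathbb E\,\ell\left(h(W^\theta)+\frac{\alpha}{\theta m}\right).\tag{10}$$

*Proof.* See Appendix A. □

We first compare local and global minima of the loss.

**Corollary 1** *For the exponential or logistic loss and any distribution, every second-order point satisfies*

$$L(P)\le\exp\left(\sqrt{8\alpha^3/m}\right)\min_{W\in\mathcal F}L(W).\tag{11}$$

*Proof.* Both losses satisfy $\ell'\le\alpha\ell$, so $\ell(u+\delta)\le e^{\alpha\delta}\ell(u)$ for $\delta\ge0$. Shrinking changes each $g_s$ by at most $\theta$, so $h(W^\theta)\le h(W)+2\theta$. If $\alpha\le2m$, use (10) with $\theta=\sqrt{\alpha/(2m)}$. Otherwise use the trivial bound $h(P)\le h(W)+2$. □

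Next we bound the error probability itself.

**Corollary 2** *Let all $p_s$ be equal, let the distribution be $\gamma$-separable, and take $\alpha=m\gamma/9$. For the exponential loss, every second-order point satisfies*

$$\operatorname{err}(P)\le(K-1)\,e^{-m\gamma^2/27}.\tag{12}$$

*For the loss $\ell_\eta$ with $\eta>0$, the same bound holds with an extra factor $3/\eta$.*

*Proof.* Take $W$ as in (2), $\theta=1/3$ and $A=m\gamma^2/27-\log(K-1)$. Then

$$h(W^\theta)+\frac\alpha{\theta m}\le-\frac{2\gamma}3+\frac{\log(K-1)}\alpha+\frac\gamma3=-\frac A\alpha.$$

For the exponential loss, (10) gives $\operatorname{err}(P)\le L(P)\le e^{-A}$.

For $\ell_\eta$ we may assume $A\ge1$, since otherwise the bound exceeds one. By (9), $\mathbb E[\ell_\eta'(h)(\alpha h+A)]\le0$ with $h=h(P)$. The integrand is at least $\eta\alpha A/2$ when $h\ge0$. It is everywhere at least $-\alpha e^{-A-1}$, because $\ell_\eta'(u)\le\alpha e^{\alpha u}$. Hence $\operatorname{err}(P)\le2e^{-A-1}/(\eta A)$. □

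Thus, on a $\gamma$-separable training set of $n$ patterns, *every local minimum of this exponential loss recognizes every pattern correctly* once $m>27\gamma^{-2}\log(n(K-1))$.

Corollary 2 excludes the pure sigmoid, but it covers losses very close to it. On the range of $h$ we have $|\ell_\eta-\ell_0|\le\eta(\alpha+\log K)$, and the choice $\eta=e^{-m\gamma^2/54}$ still gives error at most $3(K-1)e^{-m\gamma^2/54}$.

For overlapping classes we can compare with the Bayes error $\operatorname{err}^*$. Let $\pi(x)$ be the vector of true posterior probabilities. Let $\pi^W(x)$ be the probability vector proportional to $(e^{\alpha g_s(x;W)/2})_s$, and define the model error

$$\Delta=\min_{W\in\mathcal F}\mathbb E\,\mathrm{KL}\big(\pi(x)\,\|\,\pi^W(x)\big).$$

**Corollary 3** *Let all $p_s$ be equal. For the logistic loss and any distribution, every second-order point satisfies*

$$\operatorname{err}(P)\le\operatorname{err}^*+\sqrt{2\Delta+4\alpha^2/m}.\tag{13}$$

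*Proof.* Let $\hat\pi$ be the probability vector proportional to $(e^{\alpha g_s(x;P)})_s$. Then $\ell_1(h(P))=-\log\hat\pi_k$ and $\ell_1(h(W^{1/2}))=-\log\pi_k^W$. Since $\ell_1'\le\alpha$, (10) with $\theta=1/2$ gives $\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\Delta+2\alpha^2/m$. The excess error of the rule that maximizes $\hat\pi_s$ is at most $\mathbb E\|\pi-\hat\pi\|_1$. Pinsker's and Jensen's inequalities give (13). □

### 3.2 Convergence Properties of MELS and LSM

To apply these results to MELS we must exclude convergence to points where the Hessian has a negative eigenvalue. A first-order descent argument, such as that in [2], does not do this.

**Theorem 2** *Let the distribution be arbitrary, let $\ell$ be admissible, and let $\varepsilon_t=\varepsilon_1/t$ with $\varepsilon_1>0$. Suppose that the initial point has a density on $\mathcal G$ and is independent of the patterns. Then, with probability one, the projections produced by MELS converge to a second-order point.*

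*Proof.* See Appendix B. □

The limit therefore satisfies Corollaries 1–3 under their respective hypotheses, with no noise added to the algorithm. The techniques behind Theorem 2 are known: see [11] for convergence with analytic objectives and [12] for pathwise saddle avoidance. We give a direct proof for the update (7).

Theorem 2 gives no rate. For LSM we can prove a finite-time result, by combining Novikoff's perceptron argument [13] with a linearization at a random starting point, as is done for wide neural networks [14].

**Theorem 3** *Let all $p_s$ equal $p$. Start LSM with all $K$ subspaces equal to one uniformly random $p$-dimensional subspace. Let $N\ge1$ be an integer and let $0<\mu\le cm/(dN^2)$.*

- *a) On any fixed $\gamma$-separable sequence of $N$ patterns, the expected number of corrections is at most*

$$CK\left(m/\gamma^2+Ne^{-cm\gamma^2}\right).\tag{14}$$

- *b) Fix a $\gamma$-separable training set of $n$ patterns. Suppose that $m\gamma^2\ge C\log(nK)$ and $N\ge CKm/\gamma^2$. Then, with probability at least $0.9$, LSM makes fewer than $N$ corrections, however often and in whatever order the patterns are presented.*

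*Proof.* See Appendix C. □

In case b), cycling through the training set ends with all patterns recognized. In case a), suppose that the patterns are independent samples from a $\gamma$-separable distribution. Then the recognizer held at a uniformly random step has expected error at most $CK(m/(\gamma^2N)+e^{-cm\gamma^2})$.

### 3.3 Optimality of the Error Exponent

The last theorem shows that the exponent can be improved by at most a constant factor. Note that $3p/4\le m\le p$ when $d\ge4p$. In the computational statement, patterns are given as rational vectors before normalization, and the learner outputs rational bases.

**Theorem 4** *Let $K=2$ and $p_1=p_2=p$.*

- *a) If $d\ge4p$ and $p^{-1/2}\le\gamma\le c$, there is a $\gamma$-separable distribution on which every $P\in\mathcal G$ has error at least $e^{-Cp\gamma^2}$.*
- *b) Let $d=4p$, and let $\gamma=\gamma(p)$ be rational, computable in time polynomial in $p$, and such that $1\le p\gamma^2\le\log p$ for large $p$. Consider the distributions that satisfy (2) for some $W\in\mathcal G$. Unless NP = RP, no randomized polynomial-time algorithm can, from samples of each such distribution, find with probability at least $2/3$ a point $P\in\mathcal G$ with $\operatorname{err}(P)\le e^{-Cp\gamma^2}$.*

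*Proof.* See Appendix D. □

In the setting of b), error-free subspaces exist. Yet by Theorems 3 and 4, unless NP = RP, the best error that subspace learning can guarantee in polynomial time lies between $e^{-Cp\gamma^2}$ and $Ce^{-cp\gamma^2}$. By Corollary 2, every local minimum of the tuned exponential loss attains this order of exponent. The hardness relies on the output being a pair of $p$-dimensional subspaces, since unrestricted quadratic recognizers can be trained by linear programming.

## 4 Conclusions

We have shown that the nonconvexity of subspace design costs little when the subspaces have large dimension and codimension. For exponential and logistic losses of fixed slope, every local minimum of MELS is nearly globally optimal under any distribution. For equal dimensions and $\gamma$-separable classes, a tuned loss gives an error exponent of order $m\gamma^2$, which the two-class lower bounds show to be optimal in general. The bounds say little about small subspaces, and we have not optimized their constants. We give no error bound for the pure sigmoid and no convergence rate for MELS.

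## Appendix

### A Proof of Theorem 1

Fix a class $s$. Write $U=U_s$, let $V$ be an orthonormal base matrix of the orthogonal complement, and put $Y=W_s^\theta$. Throughout, $\ell'$, $\ell''$ and $\rho_s$ are evaluated at $P$. Define

$$G_s=\mathbb E[\ell'\rho_s\,xx^\top].$$

The second derivative of $\ell(h)$ with respect to $g_s$ is $\ell''$ if $s=k$, and $\ell''\rho_s^2+\alpha\ell'\rho_s(1-\rho_s)$ otherwise. In both cases admissibility gives

$$\partial^2\ell(h)/\partial g_s^2\le\alpha\ell'|\rho_s|.\tag{15}$$

For a $(d-p_s)\times p_s$ matrix $B$, the projection onto the range of $U+tVB$ is

$$\begin{aligned}&(U+tVB)(I+t^2B^\top B)^{-1}(U+tVB)^\top\\&\quad=P_s+t(VBU^\top+UB^\top V^\top)+t^2(VBB^\top V^\top-UB^\top BU^\top)+O(t^3).\end{aligned}$$

Expand $L$ along this curve, keeping the other subspaces fixed. The coefficient of $t$ is $2\langle V^\top G_sU,B\rangle$. It vanishes for every $B$, so

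$$V^\top G_sU=0.\tag{16}$$

The coefficient of $t^2$ is nonnegative. By (15),

$$0\le\langle G_s,\,VBB^\top V^\top-UB^\top BU^\top\rangle+2\alpha\,\mathbb E\big[\ell'|\rho_s|\,(x^\top VBU^\top x)^2\big].\tag{17}$$

We now choose $B$ at random. Put

$$S_1=U^\top(I-Y)U,\qquad S_2=V^\top YV.$$

Both matrices lie between $0$ and $I$. Since $\operatorname{tr}Y=p_s$, they have the same trace $\tau$. Since $Y\succeq\theta(p_s/d)I$, we have $\tau\ge\theta m$. Let $B=S_2^{1/2}ZS_1^{1/2}$, where $Z$ has independent standard normal entries. Then

$$\mathbb E_Z\,BB^\top=\tau S_2,\qquad\mathbb E_Z\,B^\top B=\tau S_1,$$

$$\mathbb E_Z(x^\top VBU^\top x)^2=(x^\top VS_2V^\top x)(x^\top US_1U^\top x)\le\|V^\top x\|^2\|U^\top x\|^2\le\tfrac14.$$

In the basis $(U,V)$, the matrix $VS_2V^\top-US_1U^\top$ is the block-diagonal part of $Y-P_s$. By (16), $G_s$ is block-diagonal in this basis. Averaging (17) over $Z$ therefore gives

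$$\langle G_s,P_s-W_s^\theta\rangle\le\frac{\alpha}{2\tau}\mathbb E[\ell'|\rho_s|]\le\frac{\alpha}{2\theta m}\mathbb E[\ell'|\rho_s|].\tag{18}$$

Convexity of $h$ gives $h(P)-h(W^\theta)\le\sum_s\rho_s\,x^\top(P_s-W_s^\theta)x$. Multiply by $\ell'$, take expectations, and use (18) together with $\sum_s|\rho_s|=2$. This proves (9).

If $\ell$ is convex, then $\ell(u)-\ell(v)\le\ell'(u)(u-v)$. Taking $u=h(P)$ and $v=h(W^\theta)+\alpha/(\theta m)$ turns (9) into (10). □

### B Proof of Theorem 2

In this appendix, constants may depend on the problem and on the sample path, but not on time. With the Frobenius metric, $\mathcal G$ is a compact connected real-analytic manifold. The function $L$ is analytic on it, because the integrand is jointly analytic in $(P,x)$ and $x$ ranges over a compact set.

For $\omega=(x,k)$ put $N_s=-2\ell'(h)\rho_sP_s^\perp xx^\top P_s$. A step of size $\varepsilon$ replaces $P_s$ by

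$$(P_s+\varepsilon N_s)(I+\varepsilon^2N_s^\top N_s)^{-1}(P_s+\varepsilon N_s)^\top.$$

This defines, for every $\varepsilon$, an analytic map of $\mathcal G$ to itself,

$$F_{\varepsilon,\omega}=\mathrm{id}+\varepsilon X_\omega+O(\varepsilon^2),\qquad X_\omega=(N_s+N_s^\top)_s.\tag{19}$$

The expansion is uniform in $\omega$ and also holds for derivatives in $P$. The mean field is $X=\mathbb EX_\omega=-2\operatorname{grad}L$. Let $\varphi_\tau$ be its flow, and put $r=2^{-1/3}$. We call steps $2^n+1,\dots,2^{n+1}$ the $n$-th *block*.

**Lemma 1** *With probability one, for all large $n$ and all $t$ in the $n$-th block, the composition of steps $2^n+1,\dots,t$ is within $Cr^n$ of $\varphi_{\varepsilon_1\log(t/2^n)}$ in the $C^1$ norm.*

*Proof.* Using a tubular neighborhood and a fixed cutoff, extend $F_{\varepsilon,\omega}-\mathrm{id}$ smoothly and with compact support to the ambient Euclidean space. Then

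$$M_t=\sum_{i=2^n+1}^t\varepsilon_i(X_{\omega_i}-X)$$

is a martingale in a Sobolev Hilbert space that embeds in $C^2$. Doob's inequality gives $\mathbb E\max_t\|M_t\|_{C^2}^2=O(2^{-n})$. By the Borel–Cantelli lemma, almost surely $\max_t\|M_t\|_{C^2}\le r^n$ for all large $n$.

For any orbit $y_t$, put $w_t=y_t-M_t(y_t)$. Substitution in (19) gives

$$w_t=w_{t-1}+\varepsilon_tX(w_{t-1})+O(\varepsilon_tr^n).$$

The step sizes in the block up to time $t$ sum to $\varepsilon_1\log(t/2^n)+O(2^{-n})$, so Gronwall's inequality gives the $C^0$ estimate. For the $C^1$ estimate, apply the same argument to the pair consisting of $y_t$ and its Jacobian matrix $J_t$, which stays bounded within a block. The vector field for this pair is $(X_\omega(y),DX_\omega(y)J)$, and the $C^2$ bound on $M_t$ controls the error. □

*Convergence.* Let $y_n$ now denote the iterate at time $2^n$, and let $a_n=\|\operatorname{grad}L(y_n)\|$. Along the flow, the gradient norm changes by at most a constant factor in bounded time. Hence, by Lemma 1, for large $n$ every iterate of the $n$-th block is within $C(a_n+r^n)$ of $y_n$, and

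$$L(y_{n+1})\le L(y_n)-ca_n^2+Cr^{2n}.$$

Thus $L(y_n)$ has a limit $L_\infty$. For a large constant $C'$, the sequence $u_n=L(y_n)-L_\infty+C'r^{2n}$ eventually decreases to zero and satisfies

$$u_n-u_{n+1}\ge c(a_n+r^n)^2.$$

Łojasiewicz's inequality [15] and compactness give $\nu\in[1/2,1)$ such that $|L-L_\infty|^\nu\le C\|\operatorname{grad}L\|$ near the set $\{L=L_\infty\}$. So $u_n^\nu\le C(a_n+r^n)$ for large $n$, and

$$u_n^{1-\nu}-u_{n+1}^{1-\nu}\ge(1-\nu)u_n^{-\nu}(u_n-u_{n+1})\ge c(a_n+r^n).$$

It follows that $\sum a_n<\infty$. The whole sequence of iterates therefore converges to a critical point.

*Avoidance of saddle points.* Let $y^*$ be a critical point whose Hessian has a negative eigenvalue. Work in normal coordinates at $y^*$, and put $\varphi=\varphi_{\varepsilon_1\log2}$ and $A=D\varphi(y^*)$. There are $\kappa>0$ and an $A$-invariant orthogonal splitting $E_+\oplus E_0$, with $E_+\ne\{0\}$, such that $A$ expands $E_+$ by at least $1+4\kappa$ and does not expand $E_0$.

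Use the norm $\max(|v_+|,|v_0|)$, and choose a ball around $y^*$ on which $\varphi-A$ is $\kappa/2$-Lipschitz. Fix a pattern sequence satisfying Lemma 1. For large $n$, the map of the $n$-th block differs from $A$ by a $\kappa$-Lipschitz map on this ball.

Suppose that two orbits stay in the ball from such a block onward, and that their difference $v$ initially satisfies $|v_+|>|v_0|$. One block later,

$$|v_+'|\ge(1+3\kappa)|v_+|>(1+\kappa)|v_+|\ge|v_0'|.$$

The difference then grows without bound, which is impossible. So the points whose orbits stay in the ball from that block onward form a Lipschitz graph over a subset of $E_0$. This is a null set.

Each $F_{\varepsilon,\omega}$ is homotopic to the identity, so it has degree one modulo two and is onto. By Sard's theorem its Jacobian determinant is not identically zero, and by analyticity it vanishes only on a null set. Preimages of null sets under finitely many steps are therefore null.

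Countably many of the above balls cover all such points $y^*$. Hence, for almost every pattern sequence, the initial points converging to any of them form a null set. Fubini's theorem completes the proof. □

### C Proof of Theorem 3

We may assume $m\gamma^2\ge1$, since otherwise a) is trivial and b) is vacuous. Let $P_0$ be the initial projection, let $W$ satisfy (2), and put $\bar v=m/d$. The map

$$\mathcal T(A)=P_0AP_0^\perp+P_0^\perp AP_0$$

is an orthogonal projection on the space of symmetric matrices. For a labeled pattern $(x,k)$, define

$$\phi=\mathcal T(xx^\top),\qquad g=x^\top P_0x,\qquad v=g(1-g),\qquad y_j=\langle\phi,W_k-W_j\rangle.$$

Then $\|\phi\|_F^2=2v$. We measure how atypical the start is for this pattern by

$$a=\sum_{j\ne k}(\gamma\bar v/4-y_j)_+,\qquad b=(v-4\bar v)_+,\qquad\xi=\frac{8a}{\gamma\bar v}+\frac b{\bar v}.$$

**Lemma 2** *For each fixed pattern satisfying (2), both $\Pr(\xi>0)$ and $\mathbb E\xi$ are at most $CKe^{-cm\gamma^2}$.*

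*Proof.* We use two standard facts [16, Chapter 5]. A centered 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ is sub-Gaussian with variance proxy $C/n$. The squared length of a random rank-$p$ projection of a fixed vector is within a factor two of its mean, except with probability $2e^{-cp}$.

The second fact, applied to $P_0$ and $P_0^\perp$, gives $\bar v/4\le v\le4\bar v$ except with probability $4e^{-cm}$. Since $g$ has the $\mathrm{Beta}(p/2,(d-p)/2)$ distribution, we also have $\mathbb Ev\le\bar v$ and $\mathbb Ev^2\le12\bar v^2$.

Write $P_0x=gx+\sqrt v\,\zeta$, where $\zeta$ is a uniform unit vector orthogonal to $x$ and independent of $g$. For $D=W_k-W_j$,

$$y_j=2v\,(x^\top Dx-\zeta^\top D\zeta)+2(1-2g)\sqrt v\,x^\top D\zeta.$$

Since $\operatorname{tr}D=0$, we have $\mathbb E\,\zeta^\top D\zeta=-x^\top Dx/(d-1)\le0$. Hence $\mathbb E[y_j\mid g]\ge2v\gamma$. Since $\|D\|\le1$, the variable $y_j$ is $4\sqrt v$-Lipschitz in $\zeta$, so its conditional variance proxy is $Cv/d$. Using $d\bar v=m$, we obtain

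$$\Pr(y_j<\gamma\bar v/4)\le Ce^{-cm\gamma^2},\qquad\mathbb E(\gamma\bar v/4-y_j)_+^2\le C(\gamma^2\bar v^2+\bar v/d)\le C\gamma^2\bar v^2.$$

A union bound proves the first claim. The Cauchy–Schwarz inequality, applied to $b$ and to each term of $a$, proves the second. □

Let $Z_s$ start at zero. At each correction, add $\phi$ to $Z_k$ and subtract it from $Z_j$.

After at most $N$ corrections, the $s$-th subspace is the range of $(I+H)P_0$, where $I+H$ is a product of at most $N$ factors $I\pm\mu xx^\top$. We have $\|H\|\le2\mu N$, and $H$ differs from $\mu\sum\pm xx^\top$ by at most $\mu^2N^2$ in operator norm. The projection onto this range is

$$P_0+P_0^\perp HP_0+P_0H^\top P_0^\perp+O(\|H\|^2),$$

with an absolute constant in operator norm. Hence

$$\|P_s-P_0-\mu Z_s\|\le C\mu^2N^2.\tag{20}$$

Consider any of the first $N$ corrections. We have $g_k\le g_j$ and $x^\top Z_sx=\langle Z_s,\phi\rangle$. By (20) and the choice of $\mu$,

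$$\langle Z_k-Z_j,\phi\rangle\le C\mu N^2\le\bar v.$$

The correction therefore increases $\sum_s\|Z_s\|_F^2$ by at most $2\bar v+4v\le18\bar v+4b$. It increases $\sum_s\langle Z_s,W_s\rangle$ by at least $\gamma\bar v/4-a$.

Put $Q=\sum_s\|\mathcal T(W_s)\|_F^2$. Since $Z_s=\mathcal T(Z_s)$,

$$\sum_s\langle Z_s,W_s\rangle\le\frac\gamma{144}\sum_s\|Z_s\|_F^2+\frac{36}\gamma Q.$$

Combining these estimates over the first $M\le N$ corrections gives

$$M\le\frac{288\,Q}{\gamma^2\bar v}+\sum\xi,\tag{21}$$

where the sum runs over the patterns causing those corrections.

Finally, $\mathbb E\|\mathcal T(W_s)\|_F^2\le2\,\mathbb E\operatorname{tr}(P_0W_s^2)\le2p^2/d$. Using $I-W_s$ and $P_0^\perp$ instead gives the bound $2(d-p)^2/d$. Thus $\mathbb EQ\le8Km\bar v$.

For a), extend the sum in (21) to all $N$ patterns and take expectations. For b), Lemma 2 and Markov's inequality show that, with probability at least $0.9$, we have $\xi=0$ on the whole training set and $Q\le160Km\bar v$. Then (21) rules out $M=N$. □

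### D Proof of Theorem 4

We first show that a quadratic recognizer with very small error on a Gaussian problem must be close to the target matrix. Let $n$ be even, let $J=\operatorname{diag}(I_{n/2},-I_{n/2})$, and let $z\sim N(0,I_n)$. For $\beta>0$ and a symmetric matrix $M$, define the event

$$\mathcal E(M)=\big\{|z^\top Jz|\ge\beta\|z\|^2,\ \ (z^\top Jz)(z^\top Mz)\le0\big\}.$$

**Lemma 3** *For each $\delta\in(0,1/2]$ there are $c_\delta,C_\delta>0$ with the following property. If $n^{-1/2}\le\beta\le c_\delta$ and $\Pr(\mathcal E(M))<e^{-C_\delta n\beta^2}$, then*

$$\|M-\lambda J\|_F\le\delta\lambda\sqrt n\quad\text{for some }\lambda>0.\tag{22}$$

*Proof.* Write $M=\lambda J+A$ with $\langle A,J\rangle=0$. For a sign $\sigma=\pm1$, let $H$ be the positive part of $-\sigma A$, scaled to unit Frobenius norm. If that part vanishes, take $H=0$. Put $b=100\beta\sqrt n/\delta$ and

$$\Sigma=I+50\sigma\beta J+b\left(H-\frac{\langle H,J\rangle}nJ\right).$$

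Let $\varrho=50\beta(1+2/\delta)$, and choose $c_\delta$ so that $\varrho\le1/2$. The total coefficient of $J$ is at most $\varrho$ in absolute value, and $H\succeq0$. Hence

$$\Sigma\succeq\tfrac12I,\qquad\|\Sigma-I\|_F\le\varrho\sqrt n,\qquad\operatorname{tr}\Sigma\le\tfrac32n,\qquad\|\Sigma\|_F\le\tfrac32\sqrt n.$$

Under $N(0,\Sigma)$, the variable $z^\top(\sigma J-\beta I)z$ has mean at least $48.5\beta n\ge48.5\sqrt n$ and variance at most $18n$. By Chebyshev's inequality it is negative with probability less than $1/120$. The variable $\sigma z^\top Mz$ has mean

$$\sigma\operatorname{tr}A+50\beta n\lambda-b\,\|(-\sigma A)_+\|_F.\tag{23}$$

Suppose that (23) is nonpositive. A nonzero centered Gaussian quadratic form $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$, as one sees by diagonalizing. Hölder's inequality and $\mathbb E|Y|=2\mathbb EY_-$ then give

$$\Pr(Y\le0)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$

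The final bound also holds for $Y=0$. So $\mathcal E(M)$ has probability at least $1/120$ under $N(0,\Sigma)$.

Since $u-\log(1+u)\le u^2$ for $u\ge-1/2$, the relative entropy of $N(0,\Sigma)$ with respect to $N(0,I)$ is at most $\varrho^2n/2$. The data processing inequality now gives, under $N(0,I)$,

$$\log\frac1{\Pr(\mathcal E(M))}\le120\left(\frac{\varrho^2n}2+\log2\right)\le C_\delta n\beta^2$$

for a suitable $C_\delta$. This contradicts the hypothesis.

Thus (23) is positive for both signs. Adding the two inequalities gives $100\beta n\lambda>b\|A\|_F$, which implies (22). □

Let $\mathcal D_{n,\beta}$ be the law of $z$ conditioned on $|z^\top Jz|\ge\beta\|z\|^2$, with label 1 if $z^\top Jz>0$ and label 2 otherwise. The rule given by the sign of $z^\top Mz$ has error at least $\frac12\Pr(\mathcal E(M))$ on this distribution. The factor $\frac12$ accounts for the ties when $M=0$. Lemma 3 with $M=0$ also shows that the conditioning event has probability at least $e^{-C_\delta n\beta^2}$.

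*Proof of a).* Take $n=4p$ and $\beta=2\gamma$, and place the normalized patterns of $\mathcal D_{n,\beta}$ in the first $n$ coordinates. The matrices $W_1=\frac14(I_n+J)$ and $W_2=\frac14(I_n-J)$, padded with zeros, satisfy (1) and (2). For any $P\in\mathcal G$, the leading $n\times n$ block $M$ of $P_1-P_2$ has rank at most $n/2$. Hence $\|M-\lambda J\|_F\ge\lambda\sqrt{n/2}$ for every $\lambda>0$. Lemma 3 with $\delta=1/2$ proves a).

*Proof of b).* We use Petrank's theorem on three-dimensional matching [17]. An instance is a set $T\subseteq\{1,\dots,p\}^3$ in which each value occurs between one and three times in each coordinate. A *matching* is a set of triples no two of which agree in any coordinate. The theorem gives $\epsilon_0>0$ such that it is NP-hard to distinguish instances having a matching of size $p$ from those whose matchings all have size at most $(1-\epsilon_0)p$.

Fix $\delta\le1/4$ so small that $\kappa=98\delta^2$ satisfies $24\kappa<\epsilon_0$. Put $n=2p$ and $\beta=3\gamma$. We may assume that $p$ is large, so that Lemma 3 applies.

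*The distribution.* Let $\mathcal I$ be the disjoint union of $T$ and $p$ extra indices $1,\dots,p$. Then $2p\le|\mathcal I|\le4p$. We use $\mathcal I$ to index coordinates of $\mathbb R^{4p}$ and set any remaining coordinates to zero. For $a=1,2,3$, define $f_a:\mathcal I\to\{1,\dots,2p\}$ by

$$f_a(e)=e_a\quad(e\in T),\qquad f_a(j)=p+j\quad(j\text{ an extra index}).$$

Independently draw a uniform $a$, uniform signs $\sigma\in\{\pm1\}^{\mathcal I}$, and a labeled $z$ from $\mathcal D_{n,\beta}$. The pattern is the normalization of $Rz$, where

$$(Rz)_i=\sigma_iz_{f_a(i)},\tag{24}$$

and it carries the label of $z$. Since $n\beta^2\le18\log p$, rejection sampling takes polynomial time, with exponentially small failure probability.

Suppose that $T$ has a matching of size $p$. Let $P_1^*$ project onto its coordinates, and let $P_2^*$ project onto the extra coordinates. Then $R^\top(P_1^*-P_2^*)R=J$ for all $a$ and $\sigma$, and $\|Rz\|^2\le3\|z\|^2$. So $P^*\in\mathcal G$ satisfies (2).

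*A good recognizer is nearly diagonal.* Let $P\in\mathcal G$ have error at most $10^{-4}e^{-C_\delta n\beta^2}$. This is implied by error at most $e^{-Cp\gamma^2}$ with $C=18C_\delta+10$. Let $D$ be the $\mathcal I\times\mathcal I$ block of $P_1-P_2$, and put $M=R^\top DR$. By Markov's inequality and Lemma 3, for each $a$ the conclusion (22) fails for less than a fraction $1/324$ of the sign vectors.

The last $p$ diagonal entries of $M$ do not depend on $a$ or $\sigma$. Call their mean $-\lambda_0$. Whenever (22) holds, we have $|\lambda-\lambda_0|\le\sqrt2\,\delta\lambda$. It follows that $0<\lambda\le2\lambda_0$ and $\|M-\lambda_0J\|_F\le7\delta\lambda_0\sqrt p$. Rescale $D$ so that $\lambda_0=1$.

For fixed $a$, the entries of $M-J$ are polynomials of degree at most two in $\sigma$. Bonami's lemma [18, Chapter 9] states that such polynomials satisfy $\|f\|_4\le3\|f\|_2$. With Minkowski's inequality, it gives $\mathbb EY^2\le81(\mathbb EY)^2$ for $Y=\|M-J\|_F^2$. By the Paley–Zygmund inequality, $Y\ge\frac12\mathbb EY$ with probability at least $1/324$. Some sign vector satisfies both this inequality and (22), so $\mathbb EY\le\kappa p$. Expanding the expectation yields, for each $a$,

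$$\sum_{u=1}^{2p}\Big(\sum_{i:f_a(i)=u}D_{ii}-J_{uu}\Big)^2+\sum_{i\ne j}D_{ij}^2\le\kappa p.\tag{25}$$

*Recovery of a matching.* Let $S\subseteq\mathcal I$ consist of $2p$ indices with the largest $|D_{ii}|$. The matrix $D$ has rank at most $2p$, and by (25) its diagonal part is within Frobenius distance $\sqrt{\kappa p}$ of it. The Eckart–Young theorem gives

$$\sum_{i\notin S}D_{ii}^2\le\kappa p.\tag{26}$$

Each fiber of $f_a$ has at most three elements, so for every $u$,

$$1\le2\Big(\sum_{i:f_a(i)=u}D_{ii}-J_{uu}\Big)^2+6\sum_{i:f_a(i)=u}D_{ii}^2.$$

Summing over $u\notin f_a(S)$ and using (25) and (26), we get $|f_a(S)|\ge2p-8\kappa p$. We can therefore make $f_a$ injective on $S$ by deleting at most $8\kappa p$ indices. After doing so for all three $a$, at least $2p-24\kappa p$ indices remain, of which at most $p$ are extra. The others form a matching of size greater than $(1-\epsilon_0)p$.

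*Finite precision.* To obtain rational patterns, round $z$ to $p$ binary places before testing and labeling it, and reject the zero vector. For every symmetric $M\ne0$,

$$\Pr\big(|z^\top Mz|\le t\|M\|\big)\le C\sqrt t.$$

This follows by conditioning on all eigen-coordinates except one whose eigenvalue has the largest modulus. Rounding therefore changes each $\Pr(\mathcal E(M))$ by at most $2^{-cp}$, uniformly in $M$. This is negligible compared with $e^{-C_\delta n\beta^2}\ge p^{-C}$, so the argument above is unaffected. The margin condition holds exactly.

Now run the supposed learner for its polynomial time bound, carry out the recovery, and accept if it produces a matching of size greater than $(1-\epsilon_0)p$. Instances with a matching of size $p$ are accepted with probability at least $1/2$. Instances of the other kind are never accepted. Hence NP = RP. □
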